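\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title[Gradient descent on Banach spaces and saddle points]{Gradient descent on Banach spaces: avoidance of saddle points and $2$-uniform convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study which norms allow gradient descent to avoid saddle points. The algorithm is $x_{n+1}=x_n-\delta J\nabla f(x_n)$, where $J$ is the duality mapping of a separable, reflexive, strictly convex Banach space $X$, and $\nabla f$ is $L$-Lipschitz. Avoidance means that, for all such $f$ and all $\delta$ below a fixed multiple of $1/L$, norm convergence to the saddle points in question has probability zero under every non-degenerate Gaussian initialisation. We prove:

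- Regular saddle points: Those with H\"older Hessian and \L ojasiewicz exponent $1/2$ are avoided if and only if $X$ is $2$-uniformly convex.

- Renorming: Some equivalent norm avoids all strict saddle points of finite Morse index if and only if $X$ has an equivalent $2$-uniformly convex norm.

- Attracting saddle points: For the $\ell^p$ norm on $\R^d$ with $2<p<\infty$ and $d\geq 6$, and every small $\delta$, a non-degenerate saddle point of a quadratic function can attract an open set. This persists when the function and $\delta$ are perturbed. For $1<p<2$ and $d\geq 3$, a smooth function has a degenerate strict saddle point which attracts an open set for all bounded, non-summable learning rates.

Truong expected this algorithm to avoid strict saddle points, with $\ell^p$, $1<p\leq 2$, as the model case. In that case the expectation is true for regular saddle points, but false in general unless $p=2$.
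\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real Banach space and $f:X\to\R$ a cost function. One usually looks for a local minimum of $f$ by running an iterative algorithm from a random initial point. Following Truong \cite{T}, the analysis of such an algorithm has two parts.

{\bf Task 1: Convergence.} Prove that the sequence converges to a critical point.

{\bf Task 2: Avoidance of saddle points.} Prove that, almost surely, the limit is not a saddle point.

Our subject is Task 2 for gradient descent (GD). The derivative $\nabla f(x)$ lies in the dual space $X^*$, so a step needs a map from $X^*$ to $X$. The norm provides one, the duality mapping. Unless $X$ is a Hilbert space, this map is not differentiable at $0$, and the stable manifold theorem does not apply at a saddle point. In \cite[Section 3.2, Remark 4]{T}, Truong expected that saddle points are avoided all the same, and gave $X=\ell^p$, $1<p\leq 2$, as the model case. We show that the answer depends on how convex the norm is, already in finite dimensions.

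\subsection{Gradient descent with the duality mapping}

Throughout, $X$ is separable, reflexive and strictly convex. For every $g\in X^*$ there is then exactly one $Jg\in X$ with
\[
\ip{g}{Jg}=\|g\|^2=\|Jg\|^2 .
\]
GD with learning rates $\delta_n>0$ is the iteration
\begin{equation}\label{GD}
x_{n+1}=x_n-\delta_nJ\nabla f(x_n).
\end{equation}
It is also known as steepest descent with respect to the norm. Unless we say otherwise, $\delta_n=\delta$ is constant.

The space $X$ is {\bf $2$-uniformly convex} if its modulus of convexity is bounded below by a positive multiple of $\epsilon^2$. Equivalently, $J$ is Lipschitz continuous (see \cite{BCL} and Lemma \ref{LemCoco}). We only use the latter form, and write $K\geq 1$ for a Lipschitz constant of $J$.

{\bf Examples.} (i) For $1<p\leq 2$, the spaces $\ell^p_d=(\R^d,\|\cdot\|_p)$, $\ell^p$, $L^p(0,1)$ and the Schatten class $\mathcal S_p$ are $2$-uniformly convex, with $K=1/(p-1)$ \cite{BCL}. (ii) A space has an equivalent $2$-uniformly convex norm exactly when it has martingale cotype $2$ \cite{Pisier}. For $p>2$, the spaces $\ell^p$ and $L^p(0,1)$ have no such norm.

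\subsection{Saddle points and their avoidance}

A critical point $x^*$ is a {\bf strict saddle point} if $f$ is $C^2$ near $x^*$ and $\ip{\nabla^2f(x^*)v}{v}<0$ for some $v$. Its {\bf index} is the supremum of the dimensions of the subspaces on which $\nabla^2f(x^*)$ is negative definite. We call a strict saddle point {\bf regular} if, on a neighbourhood of it, $\nabla^2f$ is H\"older continuous and
\begin{equation}\label{Loj}
|f(x)-f(x^*)|\leq C\|\nabla f(x)\|^2
\end{equation}
for some constant $C$. Inequality \eqref{Loj} holds when $x^*$ is non-degenerate, that is, when $\nabla^2f(x^*)$ is invertible. It also allows saddle points which are not isolated.

A set is {\bf negligible} if it lies in a Borel set which has measure $0$ for every non-degenerate Gaussian measure on $X$, centred or not. Such sets are shy in the sense of \cite{HSY}. In finite dimensions they are the sets of Lebesgue measure $0$.

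\begin{definition}\label{DefAvoid}
The norm of $X$ {\bf avoids} a class of saddle points if there is $c>0$ with the following property. For every $f:X\to\R$ with $L$-Lipschitz gradient and every $0<\delta<c/L$, the initial points for which \eqref{GD} converges in norm to a saddle point of that class form a negligible set.
\end{definition}

The Euclidean norm on $\R^d$ avoids all strict saddle points, with $c=1$ \cite{LSJR,PP}.

\subsection{The main results}

\begin{theorem}\label{ThmMain}
Let $X$ be a separable, reflexive, strictly convex Banach space.

1) The norm of $X$ avoids regular saddle points if and only if it is $2$-uniformly convex. In that case one can take $c=1/K$.

2) $X$ has an equivalent strictly convex norm which avoids all strict saddle points of finite index if and only if $X$ has an equivalent $2$-uniformly convex norm.

3) More precisely, let $J$ be $K$-Lipschitz, let $v_1,v_2,\ldots$ be unit vectors with dense span, and let $\epsilon>0$. Then
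\[
J_\epsilon g=Jg+\epsilon\sum_i2^{-i}\ip{g}{v_i}v_i
\]
is the duality mapping of an equivalent norm which avoids all strict saddle points of finite index, with $c=1/(K+\epsilon)$.
\end{theorem}

The proof of the ``only if'' statements uses a $C^{1,1}$ function tuned to the learning rate. One might therefore hope that smoothness of $f$, or a random choice of parameters as in \cite{T}, restores avoidance. The next two theorems show that for $\ell^p$ norms it does not.

\begin{theorem}\label{ThmLarge}
Let $X=\ell^p_d$ with $2<p<\infty$ and $d\geq6$. There are $\delta_*>0$ and invertible symmetric matrices $H_\delta$ of index $1$, depending continuously on $\delta\in[0,\delta_*]$, with the following properties.

1) For every $\delta\in(0,\delta_*]$ there is $\epsilon>0$ such that the following holds. If $x^*$ is a critical point of a $C^2$ function $f$ with $\|\nabla^2f(x^*)-H_\delta\|<\epsilon$, and $|\delta'-\delta|<\epsilon$, then GD with learning rate $\delta'$ converges to $x^*$, at a linear rate, from a non-empty open set of initial points. This applies in particular to $f(x)=\frac12\ip{H_\delta x}{x}$.

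2) There is one $C^\infty$ function with bounded Hessian such that, for every $\delta\in(0,\delta_*]$, one of its non-degenerate saddle points attracts a non-empty open set.
\end{theorem}

\begin{theorem}\label{ThmSmall}
Let $X=\ell^p_3$ with $1<p<2$. There is a compactly supported $C^\infty$ function $f$ with $\nabla f(0)=0$ and $\nabla^2f(0)=\diag(0,-1,0)$ which has the following property. For every $\bar\delta>0$ there is a non-empty open set $\Omega$ such that \eqref{GD} converges to $0$ whenever $x_0\in\Omega$, $0<\delta_n\leq\bar\delta$ and $\sum_n\delta_n=\infty$.
\end{theorem}

\begin{corollary}\label{CorLp}
Let $1<p<\infty$, and let $X$ be $\ell^p_d$ with $d\geq6$, $\ell^p$, $L^p(0,1)$ or $\mathcal S_p$, with its usual norm.

1) The norm avoids regular saddle points if and only if $p\leq2$.

2) The norm avoids all strict saddle points of finite index if and only if $p=2$.

In each case of failure there is one $C^\infty$ function with bounded Hessian for which, for every small $\delta$, a non-empty open set of initial points is attracted to saddle points of the class in question.
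\end{corollary}

Theorem \ref{ThmMain} is proved in Section 2, where it is also applied to the Local Backtracking GD of \cite{T}. The other results are proved in Section 3. Each section begins with the earlier work relevant to it.

\section{Optimisation on general Banach spaces}

The Euclidean theory goes back to Lee, Simchowitz, Jordan and Recht \cite{LSJR}. Panageas and Piliouras \cite{PP} treated non-isolated saddle points by Lindel\"of's lemma, as we shall. Extensions include mirror descent and coordinate descent \cite{LPPSJR}, and a stabilised line search and vanishing learning rates, both due to Mu\c{s}at and Boumal \cite{MB1,MB2}. Infinite dimensions are considered in \cite{T0,T}, with a linear identification of $X^*$ and $X$. These proofs have a local step, which is a centre-stable manifold theorem, and a global step, which pulls a small set back along the iteration.

Both steps need a replacement here. Locally, we compare two orbits by means of an indefinite quadratic form. This device is classical in hyperbolic dynamics \cite{Lew}. It works without a linearisation because $J$ is monotone.

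Globally, the difficulty is that bi-Lipschitz maps do not preserve shy sets. This led to the notion of weak shyness in \cite{T}. However, $\ell^p$ is the union of a shy set and a bi-Lipschitz image of a shy set \cite{LMP}, so we do not use that notion. Lemma \ref{LemPull} gives negligible sets directly.

\subsection{Preliminaries on duality mappings and Gaussian measures}

The function $\Phi(g)=\frac12\|g\|^2$ on $X^*$ is convex and G\^ateaux differentiable, with derivative $J$. Also $J(tg)=tJg$ for all real $t$. The next lemma is the standard Banach space form of the Baillon--Haddad theorem \cite{BH}.

\begin{lemma}\label{LemCoco}
The following are equivalent.

i) $J$ is $K$-Lipschitz.

ii) $\Phi(g+w)\leq\Phi(g)+\ip{w}{Jg}+\frac K2\|w\|^2$ for all $g,w\in X^*$.

iii) $\ip{g-h}{Jg-Jh}\geq\frac1K\|Jg-Jh\|^2$ for all $g,h\in X^*$.
\end{lemma}

\begin{proof}
Integration along a segment shows that i) implies ii), and clearly iii) implies i). Assume ii). By convexity,
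\[
\Phi(g)+\ip{h+w-g}{Jg}\leq\Phi(h+w)\leq\Phi(h)+\ip{w}{Jh}+\tfrac K2\|w\|^2 .
\]
Optimising in $w$ gives $\Phi(h)-\Phi(g)-\ip{h-g}{Jg}\geq\|Jg-Jh\|^2/(2K)$. Adding the same inequality with $g$ and $h$ exchanged gives iii).
\end{proof}

We use two facts about Gaussian measures.

{\bf Fact 1} (Cameron--Martin, see \cite{Bog}). If $\mu$ is a non-degenerate Gaussian measure on $X$, there is a dense linear subspace $X_\mu$ such that translations by elements of $X_\mu$ preserve the sets of $\mu$-measure $0$.

{\bf Fact 2} (Phelps \cite{Phelps}). A Lipschitz map from an open subset of a separable Banach space to a reflexive Banach space has a bounded linear G\^ateaux derivative outside a negligible set.

We call $M\subset X$ {\bf thin} if there is a non-empty open set $\Gamma$, invariant under multiplication by positive numbers, such that $x-y\notin\Gamma$ for all $x,y\in M$. The closure of a thin set is thin.

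\begin{lemma}\label{LemPull}
Let $O\subset X$ be open and let $F_0=\mathrm{Id},F_1,\ldots,F_N$ be maps from $O$ to $X$. Assume that every point of $O$ has a neighbourhood on which, for some $\lambda<1$ and all $k<N$,
\begin{equation}\label{Near}
\|(F_{k+1}-F_k)(x)-(F_{k+1}-F_k)(y)\|\leq\lambda\|F_k(x)-F_k(y)\|.
\end{equation}
If $M$ is thin, then $F_N^{-1}(M)$ is negligible.
\end{lemma}

\begin{proof}
We may assume that $M$ is closed and, by Lindel\"of's lemma, that $O$ is a ball on which \eqref{Near} holds. Then all $F_k$ are Lipschitz. By Fact 2, outside a negligible set they all have G\^ateaux derivatives $A_k=A_k(x)$. By \eqref{Near}, $\|(A_{k+1}-A_k)u\|\leq\lambda\|A_ku\|$ for all $u$. So if $A_k$ is invertible, then so is
\[
A_{k+1}=\big(\mathrm{Id}+(A_{k+1}-A_k)A_k^{-1}\big)A_k .
\]
Hence $A_N$ is invertible.

Fix a non-degenerate Gaussian measure $\mu$, a sequence $u_i\in X_\mu$ which is dense in $X$, and a closed ball $\overline B(v,\gamma)\subset\Gamma$ with $\gamma>0$. For positive integers $i,j$, let $Z_{ij}$ be the set of $x\in O\cap(O-u_i/j)$ such that $F_N(x)\in M$ and
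\[
\|F_N(x+tu_i)-F_N(x)-tv\|\leq\gamma t\qquad\text{for all }0<t\leq1/j .
\]
It is relatively closed in an open set, hence Borel. If $F_N(x)\in M$ and $A_N(x)$ exists and is invertible, then $\|A_N(x)u_i-v\|<\gamma$ for some $i$, so $x\in Z_{ij}$ for some $j$.

It remains to show that $\mu(Z_{ij})=0$. If $x\in Z_{ij}$ and $0<t\leq1/j$, then $F_N(x+tu_i)-F_N(x)\in\Gamma$, so $x+tu_i\notin Z_{ij}$. The uncountably many sets $Z_{ij}+tu_i$, $0\leq t\leq 1/j$, are therefore disjoint. One of them has measure $0$, and by Fact 1 so does $Z_{ij}$.
\end{proof}

\subsection{Some useful results about pairs of orbits}

In this subsection $J$ is $K$-Lipschitz, $x^*$ is a strict saddle point, $H=\nabla^2f(x^*)$ and $Q(d)=\ip{Hd}{d}$. We assume that on an open ball around $x^*$ the function $f$ is $C^2$ and $\nabla f$ is $L$-Lipschitz, where $\delta KL<1$. For two orbits $\{x_n\}$, $\{y_n\}$ in this ball, put
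\[
d_n=x_n-y_n,\quad \Delta_n=d_{n+1}-d_n,\quad e_n=\nabla f(x_n)-\nabla f(y_n),\quad m_n=-\ip{e_n}{\Delta_n}.
\]
Since $\Delta_n=-\delta(J\nabla f(x_n)-J\nabla f(y_n))$, Lemma \ref{LemCoco} gives
\begin{equation}\label{Key}
m_n\geq\frac{\|\Delta_n\|^2}{\delta K}\geq L\|\Delta_n\|^2 .
\end{equation}
This gives no uniform expansion, because $J$ may be very flat. The first lemma shows that no expansion is needed if the orbits converge quickly.

\begin{lemma}\label{LemFast}
Assume that $\nabla^2f$ is $\theta$-H\"older near $x^*$. There are an open ball $U$ around $x^*$ and $\eta>0$ such that the set of $x_0$ whose orbit stays in $U$ and satisfies
\[
\sum_{n\geq0}(n+1)\|x_{n+1}-x_n\|^\theta\leq\eta
\]
is thin.
\end{lemma}

\begin{proof}
Choose $0<\gamma<L$ so that $\Gamma=\{d:Q(d)<-2\gamma\|d\|^2\}$ is non-empty. Choose $U$ on which $\|\nabla^2f-H\|\leq\gamma$ and $\nabla^2f$ has a H\"older constant $C_0>0$. Put $\eta=\gamma/(4C_0)$.

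For two orbits as in the statement, let
\[
H_n=\int_0^1\nabla^2f(y_n+td_n)\,dt,\qquad \omega_n=\|H_{n+1}-H_n\| .
\]
The operator $H_n$ is symmetric, $\|H_n\|\leq L$ and $H_nd_n=e_n$. Also $\omega_n\leq C_0(\|x_{n+1}-x_n\|^\theta+\|y_{n+1}-y_n\|^\theta)$, so $2\sum_n(n+1)\omega_n\leq\gamma$. Put $V_n=\ip{H_nd_n}{d_n}$. By \eqref{Key},
\begin{align*}
V_{n+1}&\leq V_n-2m_n+L\|\Delta_n\|^2+\omega_n\|d_{n+1}\|^2\\
&\leq V_n-L\|\Delta_n\|^2+\omega_n\|d_{n+1}\|^2 .
\end{align*}
Let $D_N=\sum_{n<N}\|\Delta_n\|^2$. By the Cauchy--Schwarz inequality, $\|d_{n+1}\|^2\leq2\|d_0\|^2+2(n+1)D_N$ for $n<N$. Summing, we obtain
\[
V_N\leq V_0-LD_N+\gamma(\|d_0\|^2+D_N)\leq Q(d_0)+2\gamma\|d_0\|^2 .
\]
Now $\|\nabla f(x_n)\|=\|x_{n+1}-x_n\|/\delta\to0$, the same holds for $y_n$, and $d_n$ is bounded. Hence $V_N=\ip{e_N}{d_N}\to0$, and so $d_0\notin\Gamma$.
\end{proof}

For slowly converging orbits we need a lower bound on the monotonicity of $J$, but only in a dense set of directions.

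{\bf Condition D.} There is a dense set of vectors $v\in X$ for each of which there is $C_v<\infty$ with
\[
\ip{g-h}{v}^2\leq C_v\ip{g-h}{Jg-Jh}\qquad\text{for all }g,h\in X^* .
\]
The vectors $v$ with this property form a linear subspace. In a Hilbert space every $v$ has it.

\begin{lemma}\label{LemIndex}
Assume Condition D, and let $x^*$ have finite index. There is an open ball $U$ around $x^*$ such that the set of $x_0$ whose orbit stays in $U$ and satisfies $\nabla f(x_n)\to0$ is thin.
\end{lemma}

\begin{proof}
Let $N$ be a subspace of maximal dimension on which $Q$ is negative definite. After perturbing a basis of $N$, we may assume that its vectors have the property in Condition D. For $e\in X^*$, let $|e|_N$ be the norm of the restriction of $e$ to $N$. There is then $c_1>0$, independent of the orbits, such that
\begin{equation}\label{Lower}
m_n\geq c_1|e_n|_N^2 .
\end{equation}
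Every $d\in X$ can be written as $d=v+w$ with $v\in N$ and $|Hw|_N=0$. By the maximality of $N$ we have $Q(w)\geq0$. Since $v\mapsto|Hv|_N$ is a norm on $N$, there is $C_1>0$ with
\begin{equation}\label{Neg}
-Q(d)\leq-Q(v)\leq C_1^2|Hv|_N^2=C_1^2|Hd|_N^2 .
\end{equation}

Choose $\eta>0$ so small that
\[
\eta\leq\frac L4,\qquad \eta\leq\frac{\sqrt\eta}{2C_1},\qquad \frac{16\eta^2}{L}\leq\frac{c_1\eta}{8C_1^2}.
\]
Choose $U$ on which $\|\nabla^2f-H\|\leq\eta$, so that $\|e_n-Hd_n\|\leq\eta\|d_n\|$. Put $V(d)=Q(d)+\eta\|d\|^2$. Decreasing $\eta$ and $U$ if necessary, the open cone $\Gamma=\{V<0\}$ is non-empty.

Suppose that $d_n\in\Gamma$. By \eqref{Neg}, $|Hd_n|_N\geq\sqrt\eta\,\|d_n\|/C_1$, and hence
\begin{equation}\label{Sep}
|e_n|_N\geq\frac{\sqrt\eta}{2C_1}\|d_n\| .
\end{equation}
Using \eqref{Key}, and then \eqref{Lower} and \eqref{Sep}, we get
\begin{align*}
V(d_{n+1})-V(d_n)&\leq-2m_n+4\eta\|d_n\|\|\Delta_n\|+(L+\eta)\|\Delta_n\|^2\\
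&\leq-\frac{m_n}2-\frac L4\|\Delta_n\|^2+4\eta\|d_n\|\|\Delta_n\|\\
&\leq-\frac{m_n}2+\frac{16\eta^2}{L}\|d_n\|^2\leq0 .
\end{align*}
Thus, if $d_0\in\Gamma$, then $V(d_n)\leq V(d_0)<0$ for all $n$, and $L\|d_n\|^2\geq|V(d_0)|$. By \eqref{Sep}, $e_n$ does not tend to $0$. This is impossible for two orbits as in the statement, so $d_0\notin\Gamma$.
\end{proof}

\subsection{Global avoidance of saddle points}

We allow some variation of the learning rates, for use in Subsection \ref{SubApp}. Let $J$ be $K$-Lipschitz and let $f$ be $C^1$. Denote by $O_\delta$ the open set of points near which $\nabla f$ is Lipschitz with a constant smaller than $1/(\delta K)$. Fix a countable set $\Lambda\subset(0,\infty)$. A norm convergent sequence \eqref{GD} is {\bf admissible} if $\delta_n\in\Lambda$ and $x_n\in O_{\delta_n}$ for all $n$, the $\delta_n$ are eventually equal to some $\delta$, and the limit lies in $O_\delta$.

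\begin{theorem}\label{ThmAvoid}
1) The initial points of admissible sequences converging to regular saddle points form a negligible set.

2) Under Condition D, the same holds for strict saddle points of finite index.
\end{theorem}

\begin{proof}
We first check that an admissible sequence converging to a regular saddle point $x^*$ does so at a linear rate. Since $\delta L<1/K\leq1$ for a local Lipschitz constant $L$, for large $n$ we have
\[
f(x_{n+1})\leq f(x_n)-\tfrac\delta2\|\nabla f(x_n)\|^2 .
\]
So $a_n=f(x_n)-f(x^*)$ is eventually non-negative, and by \eqref{Loj} it decays geometrically. So does $\|x_{n+1}-x_n\|^2\leq2\delta a_n$.

For each $\delta\in\Lambda$, cover the relevant saddle points in $O_\delta$ by countably many of the balls $U$ given by Lemma \ref{LemFast} in case 1), or by Lemma \ref{LemIndex} in case 2). We obtain countably many thin sets such that every sequence in the statement has a term $x_N$ in one of them.

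Fix one such thin set $M$, and fix $N$ and $\delta_0,\ldots,\delta_{N-1}\in\Lambda$. There are countably many choices. Define $F_0=\mathrm{Id}$ and $F_{k+1}=F_k-\delta_kJ\circ\nabla f\circ F_k$. On the open set
\[
O=\{x:F_k(x)\in O_{\delta_k}\text{ for all }k<N\},
\]
condition \eqref{Near} holds locally. By Lemma \ref{LemPull}, $O\cap F_N^{-1}(M)$ is negligible. The union of these sets contains all the initial points in question.
\end{proof}

For the converse, we make one step of GD collapse a set of positive measure into the stable set of a saddle point. In Euclidean spaces this can happen for large learning rates \cite[Remark 6]{MB1}. If $J$ is not Lipschitz, it can happen for arbitrarily small ones.

\begin{proposition}\label{PropConverse}
There is an absolute constant $L$ with the following property. If $J$ is not Lipschitz, then there are arbitrarily small $\delta>0$, and for each of them a function $f$ with $L$-Lipschitz gradient, such that GD converges to regular saddle points of index $1$ from a set which has positive measure for every non-degenerate Gaussian measure.
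\end{proposition}

\begin{proof}
{\bf Step 1: A steep direction.} Let $M\geq1$. We claim that there are unit vectors $g,h\in X^*$ and $t_0>0$ such that the function $\psi(t)=\ip{h}{J(g+th)}$ satisfies $\psi(0)=0$ and $\psi(t_0)>Mt_0$.

Suppose not. By integration and homogeneity,
\[
\Phi(\lambda g+k)\leq\lambda^2\Phi(g)+\tfrac M2\|k\|^2
\]
whenever $g\neq0$, $\ip{k}{Jg}=0$ and $\lambda\in\R$. Given $w\in X^*$, write $w=ag+k$ with $a=\ip{w}{Jg}/\|g\|^2$. Then $\ip{k}{Jg}=0$, $|a|\|g\|\leq\|w\|$ and $\|k\|\leq2\|w\|$. Taking $\lambda=1+a$ gives
\[
\Phi(g+w)\leq\Phi(g)+\ip{w}{Jg}+(\tfrac12+2M)\|w\|^2 .
\]
This also holds for $g=0$. By Lemma \ref{LemCoco}, $J$ is Lipschitz, a contradiction.

{\bf Step 2: A partial inverse.} Put $\delta=t_0/\psi(t_0)<1/M$. As the derivative of a differentiable convex function, $\psi$ is continuous and non-decreasing. So $\delta\psi$ maps $[0,t_0]$ onto itself, and
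\[
\chi(y)=\min\{t\in[0,t_0]:\delta\psi(t)=y\}
\]
is increasing on $[0,t_0]$, with $\int_0^{t_0}\chi'\leq t_0$. Hence $\chi'<3$ on a subset of $[t_0/2,t_0]$ of positive measure. This subset is covered by the closed sets
\[
E_j=\{y:|\chi(y')-\chi(y)|\leq3|y'-y|\text{ whenever }|y'-y|<1/j\},
\]
where $y,y'$ range over $[0,t_0]$. For some $j$ there is therefore a compact set $E\subset E_j\cap[t_0/2,t_0]$ of positive measure and diameter less than $1/j$. Extend $\chi|_E$ to a $3$-Lipschitz function $w:\R\to[0,t_0]$, and put $W(y)=\int_0^yw$. Then $\delta\psi(W'(y))=y$ for $y\in E$.

{\bf Step 3: The function.} Fix a smooth function $\beta$, supported in $(-2,2)\times(\frac14,2)$ and equal to $1$ near $[-1,1]\times[\frac12,1]$. With $s=\ip{g}{x}$ and $y=\ip{h}{x}$, define
\[
f(x)=\frac{s^2-y^2}2+\beta\Big(\frac{s-1}{t_0},\frac y{t_0}\Big)R(s,y),\qquad R(s,y)=\frac{y^2-(s-1)^2}2+W(y).
\]
On the rectangle $|s-1|\leq 2t_0$, $0\leq y\leq 2t_0$ we have $R=O(t_0^2)$ and $\nabla R=O(t_0)$, with absolute constants, and $\nabla R$ is $4$-Lipschitz. So $\nabla f$ is Lipschitz with an absolute constant $L$.

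Let $Z=\{x:|s-1|\leq t_0,\ y\in E\}$. The functionals $g,h$ are independent, since $\ip{g}{Jg}=1$ and $\ip{h}{Jg}=0$. So $Z$ has positive measure for every non-degenerate Gaussian measure. On $Z$ we have $\nabla f=g+W'(y)h$, and one step of GD replaces $y$ by $y-\delta\psi(W'(y))=0$.

On the hyperplane $y=0$ we have $\nabla f=sg$, and a step is $x\mapsto x-\delta sJg$. It preserves the hyperplane and multiplies $s$ by $1-\delta$. So every orbit from $Z$ converges to a point with $s=y=0$. Near such a point $f=(s^2-y^2)/2$, so it is a regular saddle point of index $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
If $\nabla f$ is $L$-Lipschitz and $\delta KL<1$, then every convergent orbit is admissible, with $\Lambda=\{\delta\}$. Part 1) thus follows from Theorem \ref{ThmAvoid} and Proposition \ref{PropConverse}.

For 3), give $X^*$ the norm
\[
|g|^2=\|g\|^2+\epsilon\sum_i2^{-i}\ip{g}{v_i}^2 .
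\]
By reflexivity it is dual to an equivalent norm $|\cdot|$ on $X$. The G\^ateaux derivative of $\frac12|g|^2$ is $J_\epsilon$. So the new norm on $X$ is strictly convex, and $J_\epsilon$ is its duality mapping. Since $|g|\geq\|g\|$ on $X^*$ and $|x|\leq\|x\|$ on $X$, the map $J_\epsilon$ is $(K+\epsilon)$-Lipschitz for the new norms. By the monotonicity of $J$,
\[
\ip{g-h}{J_\epsilon g-J_\epsilon h}\geq\epsilon2^{-i}\ip{g-h}{v_i}^2
\]
for every $i$. So Condition D holds, and Theorem \ref{ThmAvoid} applies.

The ``if'' part of 2) follows from 3). The ``only if'' part is Proposition \ref{PropConverse}, applied to the equivalent norm.
\end{proof}

{\bf Remark.} On $\ell^p_d$ with $1<p\leq2$, the same proof applies to $J+\epsilon\,\mathrm{Id}$. Adding any positive multiple of the Euclidean gradient to the search direction thus gives avoidance of all strict saddle points, for small learning rates. By Theorem \ref{ThmSmall}, one cannot take $\epsilon=0$ when $p<2$ and $d=3$.

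\subsection{Application: Local Backtracking GD}\label{SubApp}

We recall this algorithm from \cite{T}. One is given continuous positive functions $r,L$ on $X$ such that $\nabla f$ is $L(x)$-Lipschitz on $B(x,r(x))$, and parameters $0<\alpha,\beta<1$ and $\bar\delta>0$. The learning rate in \eqref{GD} is the largest $\delta\in\Lambda=\{\beta^j\bar\delta:j\geq0\}$ with
\[
\delta<\alpha/L(x_n)\qquad\text{and}\qquad\delta\|\nabla f(x_n)\|<r(x_n).
\]
This rate is constant near every critical point $x^*$ with $\alpha/L(x^*)\notin\Lambda$. If $J$ is $K$-Lipschitz and $\alpha\leq1/K$, every sequence converging to such a point is therefore admissible, and Theorem \ref{ThmAvoid} applies to it. In the following situation this settles both tasks.

\begin{corollary}
Let $X$ be finite dimensional with $K$-Lipschitz duality mapping, and let $f$ be a $C^3$ Morse function with compact sublevels. Fix $r,L,\beta$ and $\alpha\leq1/K$ as above. For all but countably many $\bar\delta$, Local Backtracking GD converges to a local minimum from almost every initial point.
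\end{corollary}

\begin{proof}
Each step lowers $f$ by at least $\frac12\delta_n\|\nabla f(x_n)\|^2$. The sequence stays in a compact sublevel, on which the learning rates are bounded below. So $\nabla f(x_n)\to0$ and $x_{n+1}-x_n\to0$. The sublevel contains finitely many critical points, so the sequence converges to one of them.

Since $f$ has countably many critical points, for all but countably many $\bar\delta$ they all satisfy $\alpha/L(x^*)\notin\Lambda$. Each is a local minimum or a regular saddle point, and Theorem \ref{ThmAvoid} excludes the latter for almost every $x_0$.
\end{proof}

\section{Optimisation on $\ell^p$ spaces}

Steepest descent in $\ell^p$ and Schatten norms is of current interest in machine learning, see for example \cite{Pethick}. Escape from saddle points for the corresponding flows on diagonal networks is studied in \cite{JZB}. Zaika and Shumaylov \cite{ZS} study the stability of the iteration on quadratic functions through its radial growth and its action on directions, and we use such a splitting for $p>2$.

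Both of our constructions rest on the classical fact that a periodic variation of coefficients can stabilise an unstable linear system, as in vibrational control \cite{Meerkov}. The problem is to produce this variation while the Hessian converges along the orbit. For $p>2$ it comes from coordinates which oscillate by themselves. For $p<2$, the unstable coordinate moves so slowly that a vanishing oscillation of the Hessian is enough.

\subsection{Preliminaries on $\ell^p$ spaces}

Let $q=p/(p-1)$. From now on $r$ denotes the number $q-1$, so that $r<1$ for $p>2$ and $r>1$ for $p<2$. Let $\varphi(t)=\operatorname{sgn}(t)|t|^r$, applied to vectors coordinate by coordinate. The duality mapping of $\ell^p_d$ is
\begin{equation}\label{Jp}
Jg=\|g\|_q^{1-r}\varphi(g).
\end{equation}
The next lemma transfers examples to larger spaces.

\begin{lemma}\label{LemLift}
Let $\iota:\ell^q_d\to X^*$ be a linear isometric embedding, with adjoint $\pi:X\to\ell^p_d$. If $\{x_n\}$ is an orbit of GD for $f\circ\pi$, then $\{\pi x_n\}$ is an orbit of GD for $f$ with the same learning rates and the same step lengths. If $\{\pi x_n\}$ has finite length and converges to a strict (respectively, regular) saddle point of $f$, then $\{x_n\}$ converges to a strict (respectively, regular) saddle point of $f\circ\pi$ of the same index.
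\end{lemma}

\begin{proof}
We have $\nabla(f\circ\pi)(x)=\iota\nabla f(\pi x)$. Differentiating $\Phi\circ\iota=\frac12\|\cdot\|_q^2$ shows that $\pi J\iota$ is the map \eqref{Jp}. Both steps have length $\delta_n\|\nabla f(\pi x_n)\|_q$. The statements on the limit follow because $\pi$ is onto and $\iota$ is isometric.
\end{proof}

\subsection{Attracting non-degenerate saddle points for $p>2$}

Here $0<r<1$. We study recursions
\begin{equation}\label{Model}
z_{n+1}=z_n-A\varphi(z_n)-c_n,
\end{equation}
where $A$ is a symmetric matrix and the forcing $c_n$ is $4$-periodic. Periods need not be minimal. A {\bf stable cycle} is a $4$-periodic solution with no zero coordinate such that the product
\[
(I-AD_3)(I-AD_2)(I-AD_1)(I-AD_0),\qquad D_n=\diag\varphi'(z_n),
\]
has spectral radius less than $1$. Our aim is a stable cycle with constant forcing and indefinite $A$. The next lemma lets one system drive another without losing the symmetry of the matrix.

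\begin{lemma}\label{LemCouple}
Let $A_1,A_2$ be invertible and symmetric. Let $u_n$ be a stable cycle for $A_1$ with constant forcing $b_1$, and let $v_n$ be a stable cycle for $A_2$ with forcing $b_2+B\varphi(u_n)$. For small $\eta>0$, the system with matrix and constant forcing
\[
A=\begin{pmatrix}A_1&\eta B^T\\ \eta B&\eta^{1-r}A_2\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\ \eta b_2\end{pmatrix}
\]
has a stable cycle $(u_n^\eta,\eta v_n^\eta)$, where $(u_n^\eta,v_n^\eta)\to(u_n,v_n)$ as $\eta\to0$. Moreover, $A$ is invertible and its index is the sum of the indices of $A_1$ and $A_2$.
\end{lemma}

\begin{proof}
In the variables $z=(u,\eta v)$, the recursion reads
\begin{align*}
u^+&=u-A_1\varphi(u)-b_1-\eta^{1+r}B^T\varphi(v),\\
v^+&=v-A_2\varphi(v)-b_2-B\varphi(u).
\end{align*}
Near the points $(u_n,v_n)$ it is smooth in $(u,v)$ and in the parameter $\eta^{1+r}$. When this parameter is $0$, the sequence $(u_n,v_n)$ is a periodic orbit, and the derivative of the fourth iterate is block triangular with spectral radius less than $1$. The implicit function theorem gives the stable cycle. The last statement holds because the Schur complement of $A_1$ in $A$ is $\eta^{1-r}(A_2-\eta^{1+r}BA_1^{-1}B^T)$.
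\end{proof}

\begin{proposition}\label{PropCycle}
For every $m\geq5$ there are an invertible symmetric $m\times m$ matrix $A$ of index $1$ and $b\in\R^m$ such that the map $F(z)=z-A\varphi(z)-b$ has a stable cycle.
\end{proposition}

\begin{proof}
{\bf Step 1: An oscillator of period $2$.} The scalar map $G(u)=u-2\varphi(u)$ has the orbit $u_n=(-1)^n$. It is a stable cycle, since $|G'(\pm1)|=|1-2r|<1$.

{\bf Step 2: Oscillators of period $4$.} Consider $v_{n+1}=G(v_n)-c_n$, where $c_n=-R$ for even $n$ and $c_n=R-2R^r$ for odd $n$. For large $R$ and $v_0$ near $\pm1$,
\[
v_2=G(v_0)-2\big((R+G(v_0))^r-R^r\big).
\]
Since $r<1$, this map tends to $G$ in the $C^1$ topology near $\pm1$ as $R\to\infty$. Fix $R$ large. There is then a stable cycle $v_n$ with $v_0$ close to $1$ and $v_2$ close to $-1$.

The four sequences
\[
1,\qquad(-1)^n,\qquad\varphi(v_n),\qquad\varphi(v_{n-1})
\]
form a basis of the space of real $4$-periodic sequences. Indeed, the first two span the kernel of the map $(a_n)\mapsto(a_0-a_2,a_1-a_3)$. The last two are sent to vectors of the form $(\xi_1,\xi_2)$ and $(-\xi_2,\xi_1)$, with $\xi_1=\varphi(v_0)-\varphi(v_2)\neq0$.

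The pair $(v_n,v_{n-1})$ is a stable cycle for the matrix $2I$. Its forcing $(c_n,c_{n-1})$ is $2$-periodic, hence of the form $b_2+B\varphi(u_n)$. We apply Lemma \ref{LemCouple} with small $\eta$. This gives a positive definite $3\times3$ matrix, a constant forcing and a stable cycle $U_n\in\R^3$. Since being a basis is an open condition, the constant sequence and the three coordinates of $\varphi(U_n)$ still span all $4$-periodic sequences.

{\bf Step 3: Stabilising an indefinite block.} The matrix
\[
A_2=\begin{pmatrix}3&2\\2&1\end{pmatrix}
\]
has determinant $-1$, hence index $1$. For $D_0=\diag(\frac13,0)$, $D_1=D_2=\diag(0,3)$ and $D_3=0$, we compute
\[
(I-A_2D_3)\cdots(I-A_2D_0)=\begin{pmatrix}1&-6\\0&-2\end{pmatrix}^2\begin{pmatrix}0&0\\-\frac23&1\end{pmatrix}=\begin{pmatrix}-4&6\\-\frac83&4\end{pmatrix}.
\]
This matrix has trace and determinant $0$. Replace the zero diagonal entries of the $D_n$ by small positive numbers, so that the spectral radius stays below $1$.

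On $(0,\infty)$, the function $\varphi'(t)=rt^{r-1}$ takes every positive value. So there is a $4$-periodic sequence $w_n\in(0,\infty)^2$ with $\diag\varphi'(w_n)=D_n$. It is a stable cycle for $A_2$ with the forcing $w_n-A_2\varphi(w_n)-w_{n+1}$. By Step 2, this forcing has the form $b_2+B\varphi(U_n)$ for suitable new $b_2$ and $B$. A second use of Lemma \ref{LemCouple} proves the case $m=5$. For larger $m$, add uncoupled copies of the oscillator of Step 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLarge}]
Take $A,b,F$ from Proposition \ref{PropCycle} with $m=d-1$. The stable cycle is an attracting periodic orbit of $F$, so it has a compact neighbourhood $Z$ with $F(Z)\subset\operatorname{int}Z$. Put
\[
\kappa=\delta^{1/(1-r)},\qquad H_\delta=\begin{pmatrix}1&\kappa^rb^T\\ \kappa^rb&A\end{pmatrix}.
\]
Then $\delta\kappa^r=\kappa$. For small $\delta\geq0$, the matrix $H_\delta$ is close to $\diag(1,A)$, so it is invertible of index $1$.

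1) Consider the cone
\[
\mathcal C=\{\sigma(1,\kappa z):\sigma>0,\ z\in Z\}\subset X^* .
\]
For $g=\sigma(1,\kappa z)\in\mathcal C$, formula \eqref{Jp} gives
\[
Jg=\sigma\nu\,(1,\kappa^r\varphi(z)),\qquad\nu=(1+\kappa^q\|z\|_q^q)^{(1-r)/q}.
\]
Hence $g-\delta H_\delta Jg=\lambda\sigma(1,\kappa z^+)$, where
\[
\lambda=1-\delta\nu\big(1+\kappa^{2r}\ip{b}{\varphi(z)}\big),\qquad z^+=\frac{z-\nu(A\varphi(z)+b)}{\lambda}.
\]
As $\delta\to0$ we have $\nu\to1$, $(1-\lambda)/\delta\to1$ and $z^+\to F(z)$, uniformly on $Z$. So there is $\delta_*>0$ such that, for $0<\delta\leq\delta_*$,
\begin{equation}\label{Trap}
z^+\in\operatorname{int}Z\quad\text{and}\quad0<\lambda<1-\delta/2\qquad\text{for all }z\in Z .
\end{equation}
Fix such a $\delta$, and with it $\kappa$ and $\mathcal C$. By the compactness of $Z$, property \eqref{Trap} persists if the matrix $\delta H_\delta$ is replaced by any matrix in a small neighbourhood $\mathcal N$ of it.

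Let $f,x^*,\delta'$ be as in the statement, with $\epsilon$ small. Choose a ball $U$ around $x^*$ on which $\nabla f$ is a diffeomorphism onto its image and $\|\nabla^2f-H_\delta\|<\epsilon$. If $x_n,x_{n+1}\in U$, the gradients $g_n=\nabla f(x_n)$ satisfy
\[
g_{n+1}=g_n-\delta'\overline H_nJg_n,
\]
where $\overline H_n$ is the mean of $\nabla^2f$ on the segment $[x_n,x_{n+1}]$. For small $\epsilon$ we have $\delta'\overline H_n\in\mathcal N$. Thus, if $g_0\in\mathcal C$, then as long as the orbit stays in $U$,
\[
g_n\in\mathcal C\qquad\text{and}\qquad\|x_{n+1}-x_n\|=\delta'\|g_n\|\leq C(1-\delta/2)^n\|g_0\|,
\]
with $C$ independent of $x_0$. If moreover $x_0$ is close enough to $x^*$, then by induction the orbit never leaves $U$. It converges at a linear rate to a critical point in $U$, which must be $x^*$. The points $x_0$ close to $x^*$ with $\nabla f(x_0)\in\operatorname{int}\mathcal C$ form a non-empty open set.

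2) The intervals $(\delta-\epsilon,\delta+\epsilon)$ from 1) cover $(0,\delta_*]$. Choose a countable subcover, with centres $\delta^{(k)}$. Let $\beta$ be a smooth function, supported in the unit ball and equal to $1$ near $0$. Choose points $a_k$ at mutual distances at least $3$. Then
\[
f(x)=\frac12\sum_k\beta(x-a_k)\ip{H_{\delta^{(k)}}(x-a_k)}{x-a_k}
\]
has bounded Hessian, and by 1) it has the required property.
\end{proof}

\subsection{Attracting degenerate saddle points for $p<2$}

Here $r>1$. We write $|\cdot|$ for the Euclidean norm on $\R^2$. The following linear system is stable, although its matrix has the same negative direction at all times.

\begin{lemma}\label{LemFloquet}
There are smooth $2\pi$-periodic symmetric matrices
\[
S(t)=\begin{pmatrix}-1&b(t)\\b(t)&c(t)\end{pmatrix}\qquad\text{and}\qquad P(t),
\]
with $P(t)$ positive definite, such that $P'-SP-PS=-I$.
\end{lemma}

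\begin{proof}
Put
\[
v=\cos t,\qquad\lambda=1-12\cos2t,\qquad b=(1+\lambda)v-v',\qquad c=\lambda-bv .
\]
Then $\eta(t)=\exp(-\int_0^t\lambda)\,(v(t),1)$ solves $\eta'=-S\eta$. So $e^{-2\pi}$ is a Floquet multiplier. The trace of $-S$ is $1-\lambda+(1+\lambda)v^2-vv'$, whose mean is $-2$. By Liouville's formula the other multiplier is also $e^{-2\pi}$. The propagator $Y(t',t)$ of the system therefore decays exponentially as $t'-t\to\infty$, and we can take
\[
P(t)=\int_t^\infty Y(t',t)^TY(t',t)\,dt'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSmall}]
We build a cusp-shaped tube ending at $0$ in which GD, after rescaling, is a small perturbation of the Euler scheme for $\eta'=-S(t)\eta$.

{\bf Step 1: The function.} For $s>0$ define
\[
u=e^{-1/\sqrt s},\qquad\omega=(u^{r-1}/2)^{1/2},\qquad\rho=2rs^2\omega^2,
\]
\[
\zeta(s)=\int_0^su^r,\qquad a(s)=\int_0^s\rho\,(2+u^{r+1}),
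\]
and put $E=\diag(1,\omega)$ and $B=E\,S(1/s)\,E$. For $s\leq0$ let $u,\omega,\rho,\zeta,a$ be $0$ and $B=\diag(-1,0)$. Every positive power of $u$ vanishes to infinite order at $0$. Since $r>1$, all these functions of $s$ are therefore smooth on $\R$. For a point $x=(s,y,z)$, put $\xi=(\xi_1,\xi_2)=(y-\zeta(s),z-s)$ and
\[
f(x)=a(s)+\rho\,(u\xi_1+\xi_2)+\tfrac12\ip{B\xi}{\xi}.
\]
This function is smooth and equals $-y^2/2$ for $s\leq0$. So $\nabla f(0)=0$ and $\nabla^2f(0)=\diag(0,-1,0)$. We multiply $f$ by a cut-off function equal to $1$ near $0$. This does not affect what follows, which takes place arbitrarily close to $0$.

{\bf Step 2: The gradient.} For $s>0$ use the variables
\[
t=1/s,\qquad\eta=\frac{E\xi}{\rho u},\qquad w=(w_1,w_2)=S(t)\eta .
\]
Thus $\xi_1=\rho u\eta_1$, $\xi_2=2rs^2u\omega\eta_2$ and $B\xi=\rho u\,(w_1,\omega w_2)$. We restrict $\eta$ to a ball around $0$ on which $|w|\leq\frac12$ for all $t$. The symbols $O$ and $o$ refer to $s\to0$, and are uniform for $\eta$ in this ball and $0<\delta\leq\bar\delta$.

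The coordinates of $g=\nabla f(x)$ are
\begin{align*}
g_2&=\rho u(1+w_1),\qquad\qquad g_3=\rho(1+u\omega w_2),\\
g_1&=a'+(\rho u)'\xi_1+\rho'\xi_2+\tfrac12\ip{B'\xi}{\xi}-u^rg_2-g_3\\
&=\rho(1-u\omega w_2)+(\rho u)'\xi_1+\rho'\xi_2+\tfrac12\ip{B'\xi}{\xi}-\rho u^{r+1}w_1 .
\end{align*}
The logarithmic derivatives of $u,\omega,\rho$ are $O(s^{-3/2})$, and $E^{-1}B'E^{-1}=O(s^{-2})$. Together with $\rho=2rs^2\omega^2$ and $u^{r-1}=2\omega^2$, this gives
\[
\rho'\xi_2=O(\rho u\omega\sqrt s),\qquad|(\rho u)'\xi_1|+|\ip{B'\xi}{\xi}|+\rho u^{r+1}=O(\rho u^2\omega^2).
\]
Therefore $g_1=\rho\big(1-u\omega(w_2+o(1))\big)$. For small $s$ all three coordinates are positive, and
\begin{equation}\label{Ratios}
\Big(\frac{g_2}{g_1}\Big)^r=u^r\big((1+w_1)^r+o(1)\big),\qquad\Big(\frac{g_3}{g_1}\Big)^r=1+u\omega\big(2rw_2+o(1)\big).
\end{equation}

{\bf Step 3: One step of GD.} By \eqref{Jp}, a step with learning rate $\delta$ is
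\[
x^+=x-h\,\big(1,(g_2/g_1)^r,(g_3/g_1)^r\big),
\]
where
\begin{equation}\label{Step}
h=\delta\|g\|_q^{1-r}g_1^r=\delta\rho\,\big(2^{(1-r)/q}+o(1)\big).
\end{equation}
In particular $h=o(s^2)$, so $s^+=s-h>0$, and
\[
\tau:=t^+-t=\frac h{s^2}(1+o(1))=\frac{2r\omega^2h}{\rho}(1+o(1))=o(1).
\]
On $[s^+,s]$, the functions $u,\omega,\rho$ change by factors $1+O(hs^{-3/2})=1+o(\tau)$. Using \eqref{Ratios} and $\zeta'=u^r$, we obtain
\begin{align*}
\xi_1^+-\xi_1&=-hu^r\big((1+w_1)^r-1+o(1)\big),\\
\xi_2^+-\xi_2&=-hu\omega\big(2rw_2+o(1)\big).
\end{align*}
Multiply the first line by $1/(\rho u)$ and the second by $\omega/(\rho u)$. Replacing these two factors by their values at $s^+$ changes $\eta^+$ by $o(\tau)$. Hence
\[
\eta_1^+-\eta_1=-\tau\Big(\frac{(1+w_1)^r-1}r+o(1)\Big),\qquad\eta_2^+-\eta_2=-\tau(w_2+o(1)),
\]
that is,
\begin{equation}\label{Euler}
\eta^+=\eta-\tau\big(S(t)\eta+O(|\eta|^2)+o(1)\big).
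\end{equation}

{\bf Step 4: An invariant tube.} Let $V=\ip{P(t)\eta}{\eta}$, which is comparable to $|\eta|^2$. By \eqref{Euler} and Lemma \ref{LemFloquet},
\[
V^+-V=\tau\big(-|\eta|^2+O(|\eta|^3)+o(1)\big).
\]
Choose $\gamma,\epsilon>0$ so that, when $V<\epsilon$, the point $\eta$ lies in the ball of Step 2 and the first two terms in the bracket add up to at most $-2\gamma V$. Then choose $s_0>0$ so that, for $s<s_0$, the preceding estimates apply, the last term is at most $\gamma\epsilon$, and $2\gamma\tau\leq1$. On the non-empty open set
\[
\Omega=\{x:0<s<s_0,\ V<\epsilon\}
\]
we have $0<s^+<s$ and $V^+\leq(1-2\gamma\tau)V+\gamma\tau\epsilon<\epsilon$. So every step with learning rate at most $\bar\delta$ maps $\Omega$ into itself.

Along an orbit in $\Omega$ the coordinate $s$ decreases. If its limit were positive, then by \eqref{Step} the $n$-th step would lower it by at least a fixed multiple of $\delta_n$, contradicting $\sum_n\delta_n=\infty$. So $s\to0$. Since $\eta$ stays bounded, also $\xi\to0$, and thus $x_n\to0$. Finally, each step has length $O(h)$ and the numbers $h$ add up to less than $s_0$, so the orbit has finite length.
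\end{proof}

\begin{proof}[Proof of Corollary \ref{CorLp}]
For $p\leq2$ these spaces are $2$-uniformly convex, so by Theorem \ref{ThmMain} their norms avoid regular saddle points. For $p=2$, Condition D holds, and part 2) of Theorem \ref{ThmAvoid} applies.

In each case $X^*$ contains $\ell^q_6$, and hence $\ell^q_3$, isometrically: use disjointly supported vectors or diagonal matrices. The orbits constructed above have finite length. Lemma \ref{LemLift} therefore transfers to $X$ the function in part 2) of Theorem \ref{ThmLarge} when $p>2$, and the function in Theorem \ref{ThmSmall} when $p<2$.
\end{proof}

{\bf Remarks.}

1) The functions in Corollary \ref{CorLp} are smooth, have bounded Hessian and depend on finitely many linear functionals. So they satisfy the hypotheses on $f$ in \cite[Section 3.2]{T}, including Condition C there.

2) Theorem \ref{ThmSmall} applies both to Armijo's Backtracking GD and to Local Backtracking GD, for every choice of their parameters. Indeed, their learning rates are at most the initial trial value $\bar\delta$, and are bounded below on the bounded set $\Omega$.

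3) Our positive results concern convergence in norm, and we make no claim about sequences which converge only weakly. We do not know whether the H\"older condition can be dropped from part 1) of Theorem \ref{ThmMain}, or whether the function in Theorem \ref{ThmSmall} can be real analytic near $0$.

\end{document}
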